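# The Lifetime of Sequential Monte Carlo Methods in Scalar Hidden Markov Models with Truncated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the noise in a hidden Markov model is truncated, a sequential Monte Carlo (SMC) method can meet an observation that none of its $N$ particles explains. It then stops. We determine the time $\tau_N$ at which this happens when the data come from the model. We treat directly observed scalar systems with symmetric truncated noise, sufficiently narrow observation noise, and monotone dynamics whose slope is bounded away from zero and infinity. For multinomial resampling and every proposal with bounded weights, $\tau_N=N^{1+o(1)}$. For affine dynamics of slope $a$, we find the sharp asymptotics of $\log(\tau_N/N)$ for the bootstrap and maximum likelihood proposals. Its order is $(\log N)^{1/2}$, $(\log N\log\log N)^{1/2}$ or $(\log N)^{2/3}$, according as $|a|<1$, $|a|=1$ or $|a|>1$. The method thus lives longer on an unstable system than on a stable one. No proposal with bounded weights improves on the maximum likelihood constant. A numerical error $N^{-\beta}$ in the dynamics that respects the slope bounds leaves these results unchanged if $\beta>1/3$, and can cut the lifetime to $N^{3\beta+o(1)}$ otherwise.

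*Keywords:* Hidden Markov model, sequential Monte Carlo methods, truncated normal distribution, extinction time, persistence exponent

## 1. Introduction

A filter that keeps the material balance of a chemical plant should run for as long as the plant does. Zeng and Anitescu [1] studied SMC methods for this purpose. Since feeds and measurement errors are physically bounded, they modeled both by truncated normal distributions. Their proposal, obtained by maximum likelihood or by linearization, is truncated to the set $\mathcal D_i$ of states that agree with the parent particle and with the new observation. They examined the asymptotic variance of the method and the bias due to solving the dynamics numerically.

The set $\mathcal D_i$ can be empty. The lower bounds on the densities used in [1, condition (28)] hold only inside the supports, and these move with the state. If $\mathcal D_i$ is empty for every particle, the method stops although the model is correct. In accountancy, such a stop could be mistaken for a loss of material. *The problem we pose is to find how many observations $N$ particles absorb before this false alarm occurs.*

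Extinction of particle systems is a known phenomenon. For fixed data, Del Moral [2, Section 7.4.1] bounds the probability of extinction by time $k$ by an expression $A(k)e^{-N/B(k)}$. The constants depend on the data and the horizon, so this does not determine the lifetime. The algorithms of [3, 4, 5] avoid or reduce extinction by using a random number of samples. Time-uniform variance bounds without strong mixing are given in [6, 7]. The work closest to our question is that of Gerber [8]. For a linear Gaussian model with constant data, he shows that a particle filter eventually fails, and that order $\log k$ particles are necessary and sufficient for accuracy over $k$ steps. Del Moral and Gerber [9] extend the sufficiency to a large class of models with positive noise densities and suitable fixed data. With truncated noise and data generated by the model, we find that mere survival requires $k^{1-o(1)}$ particles.

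We work with scalar monotone systems and narrow observation noise, as specified in Assumption 1. Put $r=1$ for the bootstrap proposal and $r=2$ for the maximum likelihood proposal. For affine dynamics whose slope has modulus $a>0$, Theorem 1 shows that $\log(\tau_N/N)$ is asymptotic in probability to

$$
\Lambda_r(a)=\begin{cases}\sqrt{2r\,\big(2\gamma(a)+r\log(1/a)\big)\,L},& a<1,\\[2pt] \sqrt{2r\,L\log L},& a=1,\\[2pt] \tfrac32(\log a)^{1/3}(rL)^{2/3},& a>1,\end{cases}\qquad L=\log N. \tag{1}
$$

Here $\gamma(a)$ is the persistence exponent of a killed autoregressive process; see [10] for such exponents. For nonlinear contracting or expanding maps, the theorem gives the exact order of $\log(\tau_N/N)$. Theorem 2 treats numerical error.

The mechanism is as follows. The posterior lives on the interval computed by set-membership estimation [11]. With probability about $1/N$, the true state lies between the outermost particle and an end of this interval. The gap is usually tiny. It grows to roughly $N^{-1/m}$ if no observation has cut that end for $m$ steps, and then $r$ further extreme noise values expose it. Formula (1) comes from the best choice of $m$.

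The proofs use three ideas from elsewhere: the martingale of unnormalized particle measures [2], local minorization as in [7], and the integral of a maximized likelihood, familiar from universal coding [12].

## 2. The Statistical Model

### 2.1. Hidden Markov Model

We consider the scalar model

$$x_i=M_i(x_{i-1})+\mu_i,\qquad z_i=x_i+\nu_i,\qquad i\ge1.$$

Let $z_0$ be a fixed number, and call $W_i=[z_i-b,z_i+b]$ the $i$th window.

**Assumption 1.** *The variables $x_0,\mu_i,\nu_i$ are independent, and the following hold.*

*(a) The density $f$ of $\mu_i$ is even, is positive and Lipschitz on $[-1,1]$, and vanishes elsewhere. The density $g$ of $\nu_i$ has the same properties on $[-b,b]$.*

*(b) Each $M_i$ is continuously differentiable on $\mathbb R$, with $0<\underline a\le|M_i'|\le\overline a$.*

*(c) $b(1+\overline a)<1$.*

*(d) The density of $x_0$ is supported on $W_0$ and lies between two positive constants there.*

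Centered truncated normal distributions satisfy (a). Since $f$ and $g$ are even, multiplying each state and observation by a suitable sign makes every $M_i$ increasing. We assume that this has been done.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the quantities in Assumption 1 and on the weight bound $C_w$ of Section 3. We write $A\asymp B$ for $cB\le A\le CB$. All estimates are for large $N$ and are uniform in the maps $M_i$.

### 2.2. The Rates

Put $d_i=1-\mu_i\in[0,2]$. For $a>0$, let $Y_0=0$ and $Y_l=aY_{l-1}+d_l$. For $\delta\ge0$, define

$$\Pi_n(a,\delta)=P(Y_l\le\nu_l+b+\delta\ \text{ for }1\le l\le n).$$

**Lemma 1.** *(i) If $a<1$, then $\gamma(a)=-\lim n^{-1}\log\Pi_n(a,0)$ exists in $(0,\infty)$. For each $\theta\in(0,1)$ and all sufficiently small $\delta$, we have $\Pi_n(a,\delta)\le C_\theta e^{-(1-\theta)\gamma(a)n}$ for every $n$.*

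*(ii) If $a\ge1$ and $\delta\le1$, then $c^n\le n!\,a^{n(n-1)/2}\,\Pi_n(a,\delta)\le C^n$.*

*Proof.* Restarting $Y$ at zero lowers it, so $\Pi_n$ is submultiplicative in $n$ and the limit exists. It is positive because $b<1$ gives $\Pi_1(a,0)<1$. It is finite because it suffices to have $d_l\le(1-a)b$ and $\nu_l\ge0$ for all $l$. Choose $n_0$ with $\Pi_{n_0}(a,0)<e^{-(1-\theta)\gamma(a)n_0}$. This inequality persists for small $\delta$, and submultiplicativity gives (i).

For $a\ge1$, the sequence $Y_l$ increases. The event therefore contains $\{Y_n\le b,\ \nu_1,\dots,\nu_n\ge0\}$ and is contained in $\{Y_n\le2b+1\}$. The simplex $\{Y_n\le y\}$ has volume $y^n/(n!\,a^{n(n-1)/2})$, which gives (ii). □

By Lemma 1 and elementary minimization,

$$\min_{n\ge1}\Big\{\frac{rL}{n}+\frac{rn}{2}\log^+\frac1a-\log\Pi_n(a,0)\Big\}=(1+o(1))\Lambda_r(a). \tag{2}$$

In the cases $a<1$, $a=1$ and $a>1$, the minimum is asymptotically attained at the integer part $m_r(a)$ of

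$$\Big(\frac{rL}{\gamma(a)+\frac r2\log(1/a)}\Big)^{1/2},\qquad\Big(\frac{2rL}{\log L}\Big)^{1/2},\qquad\Big(\frac{rL}{\log a}\Big)^{1/3},$$

respectively. To cover nonlinear maps, set

$$
\Lambda_r^-=\begin{cases}\Lambda_r(\underline a)&\text{if }\underline a=\overline a\text{ or }\underline a>1,\\ c_0\sqrt L&\text{otherwise,}\end{cases}
\qquad
\Lambda_r^+=\begin{cases}\Lambda_r(\overline a)&\text{if }\underline a=\overline a\text{ or }\overline a\ge1,\\ C_0\sqrt L&\text{otherwise,}\end{cases}
$$

where $c_0$ is a sufficiently small constant and $C_0$ a sufficiently large one.

## 3. The Sequential Monte Carlo Method

The method starts with $N$ independent draws from the law of $x_0$, each of weight one. Let $\pi_{i-1}^N$ be the normalized weighted empirical measure at time $i-1$. At step $i$, independently for $n=1,\dots,N$, we draw a parent $\xi_i^n$ from $\pi_{i-1}^N$, draw $x_i^n$ from a proposal density $q_i(\cdot\,|\,\xi_i^n,z_i)$, and set

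$$w_i^n=\frac{f(x_i^n-M_i(\xi_i^n))\,g(z_i-x_i^n)}{q_i(x_i^n\,|\,\xi_i^n,z_i)}.$$

The *lifetime* $\tau_N$ is the first $i$ at which all weights vanish. We call a proposal *admissible* if the numerator is everywhere at most $C_w$ times the denominator. This is condition (29) of [1]. Two admissible proposals are of particular interest.

The *bootstrap* proposal [13] is $f(x-M_i(\xi))$.

The *maximum likelihood* proposal is proportional to $f(x-M_i(\xi))g(z_i-x)$. Its weight is the integral $p(z_i|\xi)$ of this function, and the proposed point is irrelevant when the integral is zero. For truncated normal noise, the function is a Gaussian restricted to $\mathcal D_i$. Hence this is the proposal (24) of [1], and it is also the locally optimal proposal of [14].

### 3.1. Restarting at a Renewal

Put $b_0=(1-b(1+\overline a))/2$. A time $i\ge1$ is a *renewal* if $|z_i-M_i(z_{i-1})|\le b_0$. Time $0$ is a renewal by convention.

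A *restarted system* consists of a model satisfying Assumption 1, with initial density $\pi_0\asymp1$ on $W_0$, together with the SMC method started in the following way. The pairs $(x_0^n,w_0^n)$ are i.i.d. and independent of the true states and observations. They satisfy $0\le w_0^n\le C$ and $E[w_0^n\varphi(x_0^n)]=\pi_0(\varphi)$ for all bounded $\varphi$. The original system is an example.

**Lemma 2.** *Given the past, time $i$ is a renewal with probability at least $c$. Condition on everything before time $i$ and on $z_i$, and suppose that $i$ is a renewal and $\tau_N\ge i$. Then the law of the states, observations and particles from time $i$ on lies between $c$ and $C$ times the law of a restarted system.*

*Proof.* The variable $z_i-M_i(z_{i-1})$ is $\mu_i+\nu_i$ plus a term that is determined by the past and has modulus at most $\overline ab$. The density of $\mu_i+\nu_i$ is bounded below on $[-1+b,1-b]$, and $\overline ab+b_0\le1-b$. This proves the first claim.

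At a renewal, $|x-M_i(\xi)|\le1-b_0$ for all $\xi\in W_{i-1}$ and $x\in W_i$. Hence the conditional density of $x_i$ is $\asymp1$ on $W_i$. So is the density proportional to

$$g(z_i-x)\int f(x-M_i(\xi))\,\pi_{i-1}^N(d\xi),$$

which we take as $\pi_0$. Its normalizing constant is the conditional mean of $w_i^n$ and is at least $c$. Dividing the weights by this constant does not affect the algorithm. The new particles are conditionally i.i.d. and independent of $x_i$. Thus the system differs from a restarted one only in the density of its initial true state, by a factor $\asymp1$. □

Lemmas 3–7 concern restarted systems and hold uniformly over them. In Lemmas 3–6, we may take $r=1$ for any admissible proposal and $r=2$ for the maximum likelihood proposal.

### 3.2. Observations That Can Cause Extinction

Define the feasible intervals by $S_0=W_0$ and

$$S_i=[v_i,u_i]=[M_i(v_{i-1})-1,\ M_i(u_{i-1})+1]\cap W_i.$$

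The true state and all particles of positive weight lie in $S_i$. Let $\pi_i$ and $p_i$ be the densities of $x_i$ given $z_{1:i}$ and given $z_{1:i-1}$, respectively. Put

$$F_i^+(t)=\pi_i([u_i-t,u_i]),\qquad F_i^-(t)=\pi_i([v_i,v_i+t]),\qquad F_i=\min(F_i^+,F_i^-).$$

Since $p_i(x)\asymp\pi_{i-1}\{\xi:|x-M_i(\xi)|\le1\}$, we have

$$p_i(x)\ge c\,F_{i-1}^+\Big(\frac{M_i(u_{i-1})+1-x}{\overline a}\Big)\quad\text{if }|x-M_i(u_{i-1})|\le1. \tag{3}$$

The symmetric bound holds at the lower end. Since $2b\overline a<2$, one of the two bounds applies at every point of the support of $p_i$.

Let $Z_k=p(z_{1:k})$, with $Z_{-1}=Z_0=1$. Its particle estimate is $\hat Z_k=\prod_{i=0}^k\big(N^{-1}\sum_nw_i^n\big)$, with $\hat Z_{-1}=1$ and $\hat Z_k=0$ after extinction. Let $h_{i,k}(x)=p(z_{i+1:k}\,|\,x_i=x)$ and $h_{k,k}=1$. The weights at time $i$ are at most $\omega_i=C|S_i|^{r-1}$. For $r=2$ and $i\ge1$, this holds because $\mathcal D_i\subset S_i$. Define

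$$\rho_{i,k}=\frac{Z_{i-1}}{Z_k}\,\omega_i\sup_{S_i}h_{i,k}.$$

**Lemma 3.** *Fix $z_{1:J}$ with $Z_J>0$, and suppose that $\rho_{i,k}\le K$ for $0\le i\le k\le J$. Then $\hat Z_J\ge Z_J/2$ except with conditional probability at most*

$$2(J+1)^2\exp\Big(-\frac{N}{20K(J+1)^2}\Big).$$

*Proof.* Put $U_{-1,k}=1$ and

$$U_{i,k}=\frac{\hat Z_{i-1}}{NZ_k}\sum_nw_i^nh_{i,k}(x_i^n).$$

Then $U_{k,k}=\hat Z_k/Z_k$. Given the earlier particles, $U_{i,k}$ is an average of $N$ i.i.d. variables with mean $U_{i-1,k}$ and values in $[0,KU_{i-1,i-1}]$.

Let $\delta=1/(2J+2)$. Suppose that all increments before time $i$, for all $k$, have modulus at most $\delta$. Then the variables just mentioned are at most $3K/2$ and have variance at most $9K/4$. By Bernstein's inequality, $|U_{i,k}-U_{i-1,k}|>\delta$ has probability at most $2e^{-N\delta^2/(5K)}$. Summing over $i$ and $k$ proves the lemma. □

The same martingale argument gives the usual identity

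$$E\big[\hat Z_k\,\pi_k^N(\varphi)\,\big|\,z_{1:k}\big]=Z_k\,\pi_k(\varphi). \tag{4}$$

**Lemma 4.** *For $1\le i\le k$ and any $t>0$ depending on $z_{1:i-1}$,*

$$P(\rho_{i,k}>K\,|\,z_{1:i-1})\le\frac CK\Big(t^r+\frac1{KtF_{i-1}(t)}\Big).$$

*Also, $P(\rho_{0,k}>K)\le CK^{-1}\big(t^2+1/(Kt)\big)$ for $0<t\le b$.*

*Proof.* Let $P_x$ be the law of $z_{i+1:k}$ given $x_i=x$. It has density $h(x)=h_{i,k}(x)$. We first show that, for every event $A$,

$$P_x(A)\le CP_{x'}(A)+C|x-x'|^2. \tag{5}$$

This is trivial if $k=i$. Otherwise, let $Q_y$ be the law of $z_{i+1:k}$ given $x_{i+1}=y$. The densities of $(z_{i+1},x_{i+2})$ for two values $y,y'$ are comparable on the intersection of their supports, and the remaining mass is at most $C|y-y'|$. Therefore

$$Q_y(A)\le CQ_{y'}(A)+C|y-y'|.$$

Now $P_x(A)=\int f(y-M_{i+1}(x))Q_y(A)\,dy$. The points $y$ that are reachable from $x'$ contribute at most $CP_{x'}(A)$. The others form an interval of length at most $\overline a|x-x'|$. On that interval, apply the last inequality with $y'=y-M_{i+1}(x)+M_{i+1}(x')$. This proves (5).

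Every point reachable in one step from $S_i$ is reachable from one of its endpoints, since $2b\overline a<2$. Hence $\sup_{S_i}h\le C\max(h(v_i),h(u_i))$. For an endpoint $\bar x$, put

$$A_{\bar x}=\{z_{i+1:k}:\ Z_k/Z_{i-1}\le Ch(\bar x)/K\}.$$

The conditional density of $z_{i:k}$ is $Z_k/Z_{i-1}$. On $\{\rho_{i,k}>K\}$, it is less than $K^{-1}\omega_i\sup_{S_i}h$. Consequently,

$$P(\rho_{i,k}>K\,|\,z_{1:i-1})\le\frac CK\int_{S_i\ne\emptyset}|S_i|^{r-1}\sum_{\bar x\in\{v_i,u_i\}}P_{\bar x}(A_{\bar x})\,dz_i. \tag{6}$$

The range of integration has bounded length, so the right side is at most $C/K$. We may thus assume that $3\overline at\le b$.

The values of $z_i$ with $0<|S_i|<3\overline at$ have measure $6\overline at$. They contribute at most $Ct^r$ to the integral.

For the other values, let $I\subset S_i$ be the interval of length $3\overline at$ with endpoint $\bar x$. Applying (3) and its mirror image on the middle third of $I$ gives $\int_Ip_i\ge ctF_{i-1}(t)$. Moreover, $Z_k/Z_{i-1}\ge c\int_Ip_ih$. Integrating this over $A_{\bar x}$ yields

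$$\int_Ip_i(x)P_x(A_{\bar x})\,dx\le C/K.$$

Together with (5), this gives $P_{\bar x}(A_{\bar x})\le C/(KtF_{i-1}(t))+Ct^2$. We insert this bound in (6) to obtain the first claim.

For $i=0$, there is no integration over $z_i$. The same argument applies with $\pi_0\asymp1$ in place of $p_i$ and an interval $I$ of length $t$. □

### 3.3. Posterior Mass near the Ends of the Feasible Interval

**Lemma 5.** *Fix $\theta\in(0,1/8)$, and let $T_j^\pm$ be the least $t$ with $F_j^\pm(t)\ge N^{\theta-1}$. For large $N$,*

$$\sup_jE\,(T_j^\pm)^r\le\exp\big(-(1-C\theta)\Lambda_r^-\big),$$

*where $C$ does not depend on $\theta$.*

*Proof.* By reflection, it suffices to treat $T_j^+$. Note that $T_j^+\le2b$. Let

$$s_i=M_i(u_{i-1})+1-u_i\ge0$$

be the amount that the $i$th observation cuts from the upper end.

*Step 1: a recursion.* We claim that

$$F_i^+(t)\ge\frac{c\min(t,1)}L\,F_{i-1}^+\Big(\frac{s_i+(1-1/L)t}{\overline a}\Big). \tag{7}$$

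We may assume that $t<|S_i|$. If $v_i\ge M_i(u_{i-1})-1$, then (3) holds throughout $S_i$. Since $\pi_i\ge cp_i$ on $S_i$, integration over $[u_i-t,\ u_i-(1-1/L)t]$ gives (7).

If instead $v_i<M_i(u_{i-1})-1$, Assumption 1(c) gives $u_i<M_i(v_{i-1})+1$. On $S_i$, the density $\pi_i$ is then comparable to a multiple of the nondecreasing function $\pi_{i-1}\{\xi:M_i(\xi)\le x+1\}$. Hence $F_i^+(t)\ge ct/|S_i|\ge ct$, and (7) again holds.

Let $R$ be the least $l\ge0$ such that $l=j$ or $s_{j-l}\ge2b\overline a$. Put $t_0=t$ and $t_{l+1}=(s_{j-l}+(1-1/L)t_l)/\overline a$. We iterate (7), using $F_i^+(2b)=1$ and $F_0^+(t)\ge c\min(t,1)$, and obtain

$$\log\frac1{F_j^+(t)}\le\sum_{l=0}^R\log^+\frac1{t_l}+C(R+1)\log L. \tag{8}$$

If $l\le R\le L/2$, then

$$t_l\ge\tfrac12t\,\overline a^{\,-l},\qquad t_l\ge\tfrac12s_{j-p}\,\overline a^{\,-(l-p)}\quad(0\le p<l). \tag{9}$$

*Step 2: runs of small cuts.* The gap $G_i=u_i-x_i\ge0$ satisfies

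$$\underline aG_{i-1}+d_i-s_i\le G_i\le\nu_i+b.$$

In particular, $s_i\ge d_i-\nu_i-b$. These lower bounds are independent and exceed $2b\overline a$ with positive probability. Hence $P(R\ge n)\le e^{-cn}$.

Suppose that $s_i<\eta$ at $n$ given consecutive times. Iterating the inequality for $G_i$ shows that the noises at those times satisfy the event defining

$$\Pi_n\big(\underline a,\ \eta(1+\underline a+\dots+\underline a^{n-1})\big). \tag{10}$$

These noise events are independent for disjoint stretches of time.

*Step 3: the general bound.* Take $t=e^{-c_1\sqrt L}$. On $\{R\le c_1\sqrt L\}$, (8) and (9) bound $\log(1/F_j^+(t))$ by $Cc_1^2L+o(L)$. This is at most $L/2$ if $c_1$ is small, and then $T_j^+\le t$. Thus $E(T_j^+)^r\le e^{-c_0\sqrt L}$ for small $c_0$.

*Step 4: the sharp bounds.* It remains to treat the cases $\underline a=\overline a\le1$ and $\underline a>1$. Put $\Lambda=\Lambda_r(\underline a)$ and $\alpha=\log^+(1/\overline a)$. Take $\eta=1/L$ in the first case and $\eta=e^{-\sqrt L}$ in the second. Let $m\le R$ be the least $l$ such that $l=j$ or $s_{j-l}\ge\eta$. We claim that, outside an event of probability $Ce^{-\Lambda}$,

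$$\log\frac1{F_j^+(e^{-\sigma})}\le\sum_{l=0}^m(\sigma-l\alpha)_++o(L)\qquad\text{for all }\sigma\ge0. \tag{11}$$

We first discard $\{R>C_1\Lambda\}$, which has probability at most $e^{-\Lambda}$ for large $C_1$. In the first case, (9) gives $t_l\ge\eta/2$ for $l>m$, and (11) follows from (8).

In the second case, $\Lambda\asymp L^{2/3}$. Consider the indices $0\le p<\min(j,C_1\Lambda)$, and let $n_1=\lceil C_2L^{1/3}\rceil$. Discard the event that $n_1$ consecutive indices have $s_{j-p}<\eta$. By (10) and Lemma 1(ii), its probability is at most $e^{-\Lambda}$ for large $C_2$. Now $m<n_1$, and (9) gives

$$\sum_{l\le m}\log^+\frac1{t_l}\le(m+1)\sigma+O(L^{2/3}),\qquad\log^+\frac1{t_l}\le2\sqrt L\quad(m<l\le R).$$

The second bound must be improved for most $l$. Divide the indices into consecutive groups of $n_2=\lceil L^{1/4}\rceil$. Call a complete group *tight* if $s_{j-p}<\underline a^{-2n_2}$ throughout it. By (10) and Lemma 1(ii), any $n$ specified groups are all tight with probability at most $e^{-cn\sqrt L}$. There are fewer than $L$ groups. At a cost $e^{-\Lambda}$, we may therefore assume that at most $CL^{1/6}$ of them are tight.

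If the group preceding that of $l$ exists and is not tight, then (9) gives $\log^+(1/t_l)\le CL^{1/4}$. At most $CL^{5/12}$ indices $l$ fail this condition. Hence

$$\sum_{m<l\le R}\log^+\frac1{t_l}\le CL^{2/3}L^{1/4}+CL^{5/12}L^{1/2}=o(L),$$

and (11) follows.

Put $L'=(1-2\theta)L$, and choose

$$\sigma=\min_{1\le n\le m+1}\{L'/n+\alpha(n-1)/2\}.$$

The sum in (11) equals $\max_{0\le n\le m+1}\{n\sigma-\alpha n(n-1)/2\}$, which is at most $L'$. Thus $T_j^+\le e^{-\sigma}$ on the retained event, and

$$E(T_j^+)^r\le Ce^{-\Lambda}+\sum_nP(m\ge n-1)\exp\Big(-\frac{rL'}n-\frac{r\alpha(n-1)}2\Big).$$

The sum runs over $n\le C_1\Lambda+1$ in the first case and over $n\le n_1$ in the second. In these ranges, (10) and Lemma 1 bound $P(m\ge n-1)$ by

$$C_\theta e^{-(1-\theta)\gamma(\underline a)n},\qquad C^n/n!,\qquad C^n\underline a^{-n^2/2}$$

for $\underline a<1$, $\underline a=1$ and $\underline a>1$, respectively. Minimizing the exponent as in (2) bounds each term by $e^{-(1-C\theta)\Lambda}$. There are fewer than $L$ terms, so the proof is complete. □

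### 3.4. Lifetime Results

We now bound the probability of extinction soon after a restart from both sides.

**Lemma 6.** *If $J=O(L)$, then $P(\tau_N\le J)\le N^{-1}\exp(-(1-o(1))\Lambda_r^-)$.*

*Proof.* Take $K=N/L^4$. If all $\rho_{i,k}\le K$, Lemma 3 bounds the conditional probability of extinction by $e^{-cL^2}$.

For $i\ge1$, apply Lemma 4 with $t=\max(T_{i-1}^+,T_{i-1}^-,N^{-\theta/4})$. Then $1/(KtF_{i-1}(t))\le L^4N^{-3\theta/4}$, and Lemma 5 gives

$$P(\rho_{i,k}>K)\le CL^4N^{-1}e^{-(1-C\theta)\Lambda_r^-}.$$

For $i=0$, the choice $t=N^{-1/3}$ gives a smaller bound. Sum over the $O(L^2)$ pairs $(i,k)$ and let $\theta$ tend to zero. □

**Lemma 7.** *Let $m=m_r(\overline a)$. Then*

$$P(\tau_N\le m+1)\ge N^{-1}\exp(-(1+o(1))\Lambda_r^+).$$

*This holds with $r=2$ for every admissible proposal, and with $r=1$ for the bootstrap proposal.*

*Proof.* Put $m'=m+r-2$. Define the extreme orbit by $y_0=u_0$ and $y_j=M_j(y_{j-1})+1$. Let $D_j=y_j-x_j$ and $d_0=D_0$. Then $D_j$ is a function of $d=(d_0,\dots,d_m)$ that vanishes at $d=0$, and

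$$\underline a^{\,j-l}\le\partial D_j/\partial d_l\le\overline a^{\,j-l}\qquad(l\le j). \tag{12}$$

*Step 1: the data.* Consider the event

$$A=\{y_j\le z_j+b,\ 1\le j\le m'\}=\{D_j\le\nu_j+b,\ 1\le j\le m'\}.$$

The event defining $\Pi_{m+1}(\overline a,0)$ forces its first increment into $[0,2b]$, where $d_0$ has density at least $c$. Letting $d_0$ play the role of that increment, we obtain from (12) that $P(A)\ge c\,\Pi_{m+1}(\overline a,0)$. By Lemma 1, this is at least $e^{-CL^{2/3}}$.

All possible data satisfy $|z_j-M_j(z_{j-1})|\le2$, so they occupy a volume of at most $4^{m'}$. With $\zeta=e^{-L^{3/4}}$, we get $P(Z_{m'}<\zeta)\le4^{m'}\zeta$. Hence $A'=A\cap\{Z_{m'}\ge\zeta\}$ also has probability at least $c\,\Pi_{m+1}(\overline a,0)$. From now on, fix $z_{1:m'}\in A'$.

*Step 2: the true state.* The conditional density of $d$ is

$$Z_{m'}^{-1}\,\pi_0(y_0-d_0)\prod_{j=1}^mf(1-d_j)\prod_{j=1}^{m'}g(z_j-y_j+D_j). \tag{13}$$

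Let $\Phi$ be the conditional distribution function of $D_m$. It is continuous. Fix $\theta>0$, and put

$$t=N^{-(1+\theta)/m}\min(\underline a,1)^{m/2}.$$

By (12), $D_m\le t$ forces $d_{m-l}\le t\underline a^{-l}$ for $0\le l\le m$. Thus $\Phi(t)\le C^m\zeta^{-1}N^{-1-\theta}<1/(8N)$. Choose $T\ge t$ with $\Phi(T)=1/(8N)$.

We next show that a fixed fraction of this mass lies some distance below $T$. Put $\kappa=\overline a/\underline a$ and $\lambda=\kappa^{-m}/(m+1)$, and consider the map $d\mapsto(1-\lambda)d$. By (12), it decreases $D_j$ by an amount between $\lambda\kappa^{-m}D_j$ and $D_j/(m+1)$.

On $A$ we have $z_j-y_j\ge-b$. Hence the map preserves the support of (13), and $D_j\le2b$ on this support for $j\le m'$. The functions $\log f$ and $\log g$ are Lipschitz on their supports, and $\pi_0\asymp1$. So (13) changes by at most a constant factor. The Jacobian $(1-\lambda)^{m+1}$ is at least $1/4$. With $\Delta=\lambda\kappa^{-m}t$, we conclude that

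$$\Phi(T-\Delta)\ge c/N. \tag{14}$$

*Step 3: the particles.* For $r=1$, call the proposed points $x_m^n$ the *test points*. For $r=2$, use the parents $\xi_{m+1}^n$ instead. There are no test points if the method has already stopped. Given $z_{1:m'}$, the test points are independent of the true states and of the noises after time $m'$.

Let $V$ count the test points above $y_m-T$. By (4),

$$E[\hat Z_{m'}V\,|\,z_{1:m'}]=NZ_{m'}\Phi(T)=Z_{m'}/8.$$

For $i\le k\le m'$, we have $Z_{m'}\le C^{m'-k}Z_k$, and so $\rho_{i,k}\le C^m/\zeta\le\sqrt N$. Lemma 3 shows that $\hat Z_{m'}\ge Z_{m'}/2$ with conditional probability $1-o(1)$. By Markov's inequality, $V=0$ with conditional probability at least $1/2$. In view of (14), with conditional probability at least $c/N$, the true state $x_m$ exceeds every test point by at least $\Delta$.

*Step 4: extinction.* Suppose that this occurs. For $r=1$, the event $\nu_m>b-\Delta$ puts $W_m$ above every proposed point. For $r=2$, the event $(1-\mu_{m+1})+(b-\nu_{m+1})<\underline a\Delta$ puts $W_{m+1}$ beyond the reach of every parent. In both cases all weights vanish, and the event has probability at least $c\Delta^r$. Therefore

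$$-\log\big(N\,P(\tau_N\le m+1)\big)\le-\log\Pi_{m+1}(\overline a,0)+\frac{r(1+\theta)L}m+\frac{rm}2\log^+\frac1{\underline a}+2rm\log\kappa+O(\log L).$$

If $\underline a=\overline a$, then $\kappa=1$, and (2) bounds the right side by $(1+\theta+o(1))\Lambda_r(\overline a)$. The same bound holds whenever $\overline a\ge1$, because then $m=o(\Lambda_r(\overline a))$. In the remaining case, all terms are $O(\sqrt L)$. Since $\theta$ is arbitrary, the lemma follows. □

The last two lemmas combine into the main result.

**Theorem 1.** *Let Assumption 1 hold. Put $r=1$ for the bootstrap proposal and $r=2$ for the maximum likelihood proposal. For every $\theta>0$, with probability tending to one as $N\to\infty$,*

$$(1-\theta)\Lambda_r^-\le\log(\tau_N/N)\le(1+\theta)\Lambda_r^+.$$

*The same bounds hold for $\log(E\tau_N/N)$ when $N$ is large. Every admissible proposal satisfies the lower bound with $r=1$ and the upper bound with $r=2$. In particular, the following hold.*

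*(i) If $|M_i'|\equiv a$, then $\log(\tau_N/N)/\Lambda_r(a)\to1$ in probability for the two proposals.*

*(ii) For every admissible proposal, $\log\tau_N/\log N\to1$ in probability.*

*(iii) For every admissible proposal, $\log(\tau_N/N)$ has exact order $(\log N)^{1/2}$ if $\overline a<1$, and exact order $(\log N)^{2/3}$ if $\underline a>1$.*

*Proof.* By Lemma 2, we can choose $J=O(L)$ so that any $J$ consecutive times contain a renewal except with probability $N^{-2}$. Suppose that $\tau_N=k$ and that $i\in[k-J,k]$ is a renewal. Then the system restarted at $i$ dies within $J$ steps. Summing over $i$ and using Lemmas 2 and 6, we obtain

$$P(\tau_N=k)\le N^{-2}+C(J+1)N^{-1}e^{-(1-o(1))\Lambda_r^-},$$

uniformly in $k$. Summation over $k$ gives the lower bounds.

For the upper bounds, divide time into stretches of $m_r(\overline a)+2$ steps. Condition on the past and on survival up to the start of a stretch. By Lemmas 2 and 7, the method dies within the stretch with probability at least $cN^{-1}e^{-(1+o(1))\Lambda_r^+}$. The number of stretches survived is thus dominated by a geometric variable. Statements (i)–(iii) follow from the definition of $\Lambda_r^\pm$. □

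### 3.5. Numerical Error in the Dynamics

When $M_i$ is defined by a differential equation, the particles are moved and weighted with an approximation $\tilde M_i$, while the data still come from $M_i$. The bias bound of [1, Theorem 2] is useful when the number of steps is small compared with the reciprocal of the error. For survival, the relevant scale is the cube of that reciprocal.

**Theorem 2.** *Let $M_i$ and $\tilde M_i$ satisfy Assumption 1 with the same constants. Suppose that $|\tilde M_i-M_i|\le\epsilon=N^{-\beta}$ for a fixed $\beta>0$.*

*(i) If $\beta>1/3$, all conclusions of Theorem 1 remain valid.*

*(ii) If $\beta\le1/3$, every admissible proposal has $\tau_N\ge N^{3\beta-o(1)}$ with probability tending to one. This is sharp: for $\tilde M_i=M_i-\epsilon$, we have $E\tau_N\le C\epsilon^{-3}$.*

*Proof.* The maps $M_i$ and $\tilde M_i$ are monotone in the same direction, so we may take both increasing. For $\epsilon\le b_0$, the proof of Lemma 2 still applies, with $\pi_0$ defined through $\tilde M_i$.

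Let $E$ and $\tilde E$ refer to states that start from $\pi_0$ and follow $M_i$ and $\tilde M_i$, respectively. We claim that, for $1\le J=O(L)$ and any function $\varphi(z_{1:J})$ with values in $[0,1]$,

$$E\varphi\le CJ^2\,\tilde E\varphi+CJ^3\epsilon^3. \tag{15}$$

By symmetry, the same will hold with $E$ and $\tilde E$ exchanged.

Put $\nu_0=z_0-x_0$ and $\epsilon'=\epsilon\max(1,1/\underline a)$. Call one of $\nu_0,\dots,\nu_J,\mu_1,\dots,\mu_J$ *critical* if it lies within $(2+\overline a)\epsilon'$ of an end of its range. Three or more are critical with probability at most $CJ^3\epsilon^3$.

Suppose that at most two are critical. We keep the data fixed and modify the path as follows. For each critical $\mu_j$, shift $x_j$ by $\epsilon'$ in the direction that moves $\mu_j$ inward, unless $\nu_j$ or $\mu_{j+1}$ is critical. In that case, shift $x_{j-1}$ instead, again so that $\mu_j$ moves inward. The variables $\nu_{j-1}$ and $\mu_{j-1}$, where defined, are then not critical.

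Each critical $\mu_j$ moves inward by at least $\epsilon$. Critical $\nu_j$ do not move, and the other variables move by at most $(1+\overline a)\epsilon'$. The new path is therefore feasible for the maps $\tilde M_j$.

Each factor $f$ or $g$ in the joint density changes by a factor $1+O(\epsilon)$, and $\pi_0$ changes by a bounded factor. Since $J\epsilon\to0$, we get

$$p(x_{0:J},z_{1:J})\le C\,\tilde p(x_{0:J}+v,z_{1:J}),$$

where $v$ is one of at most $CJ^2$ fixed vectors. Summing over $v$ and integrating proves (15).

Apply (15) to the conditional probability of extinction given the data. Lemma 6 holds under $\tilde E$, so the proof of Theorem 1 now gives

$$P(\tau_N=k)\le CL^4\big(N^{-1}e^{-(1-o(1))\Lambda_r^-}+\epsilon^3\big).$$

This proves the lower bounds in (i) and (ii). If $\beta>1/3$, then $J^3\epsilon^3$ is negligible compared with the bound of Lemma 7. The exchanged form of (15) transfers that bound to $E$ at the cost of a factor $CJ^2$, which completes (i).

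Finally, let $\tilde M_i=M_i-\epsilon$ in the original coordinates, and put $\delta=\epsilon/(2+\overline a)$. Suppose that $\nu_{i-1}$ places $x_{i-1}$ within $\delta$ of the end of $W_{i-1}$ at which $M_i$ is largest. Suppose also that $\mu_i>1-\delta$ and $\nu_i>b-\delta$. Then, for all $\xi\in W_{i-1}$,

$$z_i-b>M_i(x_{i-1})+1-2\delta\ge\tilde M_i(\xi)+1,$$

so all weights vanish. For even $i$, these events are independent, and each has probability at least $c\epsilon^3$. □

## 4. Comparison between the Maximum Likelihood and Bootstrap Proposals

Zeng and Anitescu [1, Section 4.3] recommend their proposal when the dynamics are noisy and the observations are fairly accurate. This is the regime of Assumption 1(c), and Theorem 1 measures the gain in lifetime. For affine dynamics, the maximum likelihood proposal multiplies $\log(\tau_N/N)$ asymptotically by

$$\frac{\Lambda_2(a)}{\Lambda_1(a)}=\begin{cases}\Big(\dfrac{4\gamma(a)+4\log(1/a)}{2\gamma(a)+\log(1/a)}\Big)^{1/2}\in(\sqrt2,2),&a<1,\\[6pt] \sqrt2,&a=1,\\[2pt] 2^{2/3},&a>1.\end{cases}$$

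The lifetime itself improves by a factor that tends to infinity but is smaller than any power of $N$. No admissible proposal has a larger constant. The reason is visible in Lemma 7: the parents are drawn before the fatal observation is used, and no proposal can connect them to it.

The lower bound on the slope matters. If every $M_i$ is constant, the maximum likelihood weight equals the predictive density of $z_i$, and the method almost surely never stops.

## 5. Conclusion

Under Assumption 1, truncated noise gives SMC methods with multinomial resampling and bounded weights a lifetime of $N^{1+o(1)}$ steps. For affine dynamics and the two standard proposals, the correction is given sharply by (1). It is largest for unstable systems, in which long runs without a cut are least likely. A solver whose error is $N^{-\beta}$ with $\beta>1/3$, and which respects the slope bounds, preserves these asymptotics. The exponent $1/3$ cannot be lowered.

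The results are asymptotic in $N$. They do not cover wide observation noise, nonmonotone maps, or partially observed systems of higher dimension, such as the steam reforming model of [1]. For nonlinear contracting and expanding maps, we have found the order of the correction but not its constant.
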